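# Head Differentiation without Specialization: Disorder Chaos in a Solvable Model of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention heads can become different without learning different features. We ask whether such differences survive retraining. We study global minimizers of the regularized empirical risk for flipping-spike single-location regression, in the proportional limit with a fixed number of heads. Call the heads *unspecialized* if they have equal overlaps with the planted features and if, on the training set, their score differences are uncorrelated with every function of the latent variables. At every sample complexity and every positive regularization, we prove that this holds if and only if the head differences are *chaotic*: after an arbitrarily small fixed perturbation of the data, they are asymptotically orthogonal to all retrained heads. Distinct unspecialized heads therefore force unboundedly many well-separated near-minimizers. In particular, the permutation-symmetry-broken phase predicted by Catteau, Duranthon and Zdeborová cannot be replica symmetric. The proof rests on an exact formula for the overlap of minimizers trained on correlated datasets. The formula holds for bounded smooth losses on spiked Gaussian data under a rank condition, without convexity or a replica ansatz. We do not determine which parameters produce distinct unspecialized heads.

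## 1 Introduction

Interpreting an attention layer usually starts from the differences between its heads. Some differences reflect structure in the data, while others change from one training run to the next (Bali et al., 2026). A theory of specialization should say which are which.

Catteau, Duranthon and Zdeborová (2026), henceforth CDZ, studied specialization as a function of sample complexity in a solvable model. Their replica-symmetric (RS) calculation predicts three phases. In the first the heads coincide, and in another they align with different features. Between them, at weak regularization, lies a permutation-symmetry-broken (PSB) phase in which the heads differ but have identical feature overlaps. CDZ leave open whether replica symmetry is valid there.

This raises a basic question. Are the differences between unspecialized heads a stable record of the training set, or an accident of it? We show that they are entirely accidental. We also show that this can be decided from statistics of a single trained layer.

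**Main contributions.**

- We compute the overlap between global minimizers trained on two correlated datasets, in terms of statistics measured separately on each run (Theorem 3.1). The loss is any bounded smooth function of the scores. The required rank condition holds, for example, when the head–feature overlap matrix has a bounded right inverse.
- For softmax attention on the flipping spike model, we prove that head differences are chaotic exactly when neither the feature overlaps nor any probe of the latent variables distinguishes the heads (Theorem 4.1).
- We deduce that distinct unspecialized heads can occur only in a landscape with unboundedly many valleys (Corollary 4.2). This answers the question of replica symmetry in the PSB phase in the negative.

**Notations.** The Frobenius norm of any tensor is $|\cdot|$. Averages over all samples and over a set $B$ of samples are $\mathrm{av}_\mu$ and $\mathrm{av}_B$. We write $x\simeq y$ if $|x-y|\to0$ in probability. The Hermite tensors are $\mathrm{He}_0=1$, $\mathrm{He}_1(x)=x$, $\mathrm{He}_2(x)=x^{\otimes2}-I$, and so on. Constants $C$ do not depend on the dimension.

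### Related works

**Attention and non-convex risk minimization.** Single-location regression is due to Marion et al. (2025), and its multi-feature version to Sagitova et al. (2026). Rigorous descriptions of non-convex minimizers are available under stability conditions that place the problem in an RS regime (Vilucchio et al., 2025; Montanari and Saeed, 2026). Beyond that regime there are one-sided energy bounds (Bosch, 2026) and results on algorithmic thresholds (Montanari and Zhou, 2026). Kim (2026) computes the response to replaced data for convex losses. To our knowledge, the overlap of retrained global minimizers has not been determined without such stability assumptions.

**Disorder chaos.** For mean-field spin glasses, chaos was established by Chatterjee (2009), Chen (2013), Chen et al. (2018) and Eldan (2020). Chen's fixed-point equation for the overlap in an external field is the closest analogue of our formula. These works use a Gaussian Hamiltonian and, at zero temperature, the Parisi formula. Chatterjee (2023) and Chen et al. (2024) instead use Hermite expansions and exact sign symmetries of the disorder. We follow their spectral strategy, although our model has no such sign symmetry. Our criterion resembles the theorem of Benjamini et al. (1999) that monotone Boolean functions are noise sensitive exactly when they are asymptotically uncorrelated with weighted majorities.

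**Borrowed tools.** Bounding the width of near-optimizers through a perturbed copy of the disorder follows Ding et al. (2015). Passing from chaos to many valleys follows Chatterjee (2009). The polynomials of Appendix C are versions of the tree expansions of message passing (Bayati et al., 2015; Montanari and Wein, 2025).

## 2 Single-location regression model

**Data model.** Let $E\in\mathbb R^{D\times F}$ have orthonormal columns, the planted features, and put $P=I-EE^\top$. Each of $N$ independent samples is generated by a standard Gaussian pair $\gamma_\mu=(\zeta_\mu,G_\mu)$, where $\zeta_\mu$ has fixed dimension and $G_\mu\in\mathbb R^{L\times D}$ has rows $G_{\mu a}$. The sequence is
$$X_\mu=\Theta(\zeta_\mu)E^\top+G_\mu ,$$
where $\Theta$ is a square-integrable function with values in $\mathbb R^{L\times F}$.

In the **flipping spike model**, $L\ge2$, $F=2$ and $\zeta$ is scalar. The first row of $\Theta$ is $\theta=(\sqrt{\nu_1},\sqrt{\nu_2}\,\mathrm{sign}\,\zeta)$ with $\nu_1,\nu_2>0$, and the other rows vanish. Placing the relevant token first is no restriction, because the attention layer is invariant under token permutations.

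**Multi-head attention.** The heads are the columns of $w\in\mathbb R^{D\times H}$, and the scores are $X_\mu w$. The objective is
$$\mathcal L(w)=\sum_{\mu=1}^N\ell(\zeta_\mu,X_\mu w)+\frac{\lambda D}{2}|w|^2,\qquad\lambda>0. \tag{1}$$
We assume that $\ell\ge0$ is $C^2$ in the scores, and that $\ell$ and its first two score derivatives are bounded. Softmax attention corresponds to
$$\ell(Z)=\frac12\Big|e_1-\frac1H\sum_{h=1}^H\mathrm{softmax}(Z_{:h})\Big|^2. \tag{2}$$

**High-dimensional limit.** We let $N,D\to\infty$ with $N/D\to\alpha\in(0,\infty)$ and all other parameters fixed.

**Empirical risk minimization.** A *trained layer* is a possibly randomized estimator $W$ with
$$\mathcal L(W)\le\min\mathcal L+o_P(N).$$
We require its conditional law given the data to be invariant under permutations of the samples, and equivariant under orthogonal maps fixing $E$. Any measurable choice of global minimizer acquires these symmetries if one randomly permutes and rotates the data, and then undoes the rotation. Write $m=W^\top E$ and $q=W^\top W$.

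With $w=K^\top/\sqrt D$, the objective of CDZ differs from (1)–(2) by $o_P(N)$, uniformly for bounded $w$. Indeed, their normalized spikes are asymptotically orthonormal, and $\mathrm{av}_\mu|X_\mu X_\mu^\top/D-I|\simeq0$. Their global minimizers are therefore covered.

**Retraining.** For $\rho\in[0,1)$ let
$$\gamma'=\rho\gamma+\sqrt{1-\rho^2}\,\tilde\gamma,$$
with $\tilde\gamma$ an independent copy of $\gamma$. Let $W'$ be the same estimator applied to $\gamma'$, with fresh internal randomness. Primes always refer to this second run. For the flipping spike model and $\rho$ near one, the noise changes slightly and a small fraction of the latent signs flip.

## 3 Asymptotic characterization of the retraining overlap

We measure how the scores outside the planted directions correlate with the latent variables on the training set. For each token $a$ and $i,j\ge0$, define the *probe*
$$p^a_{ij}=\mathrm{av}_\mu\,(W^\top PG_{\mu a})\,\big(\mathrm{He}_i(\zeta_\mu)\otimes\mathrm{He}_j(G_\mu E)\big)^\top .$$
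This is a matrix with $H$ rows and a fixed number of columns. It is bounded in probability by Cauchy–Schwarz.

**Rank condition (R).** There is a matrix $m^+\in\mathbb R^{F\times H}$, a function of $m$ that is bounded in probability, such that $Q=mm^+$ satisfies $Qm\simeq m$ and $Qp^a_{ij}\simeq p^a_{ij}$ for all $a,i,j$.

Informally, the probes lie in the column space of $m$. This is automatic if $m$ has a right inverse that is bounded in probability. Set
$$\chi^a_{ij}=p^a_{ij}\,\big(I\otimes(I_L\otimes m^+)^{\otimes j}\big).$$
Define $H\times H$ matrices $c_n$ as the coefficients of the formal power series $c(\rho)=\sum_n\rho^nc_n$ solving
$$c(\rho)=mm'^\top+\alpha\sum_{a,i,j}\frac{\rho^{1+i+j}}{i!\,j!}\;\chi^a_{ij}\,\big(I\otimes(I_L\otimes c(\rho))^{\otimes j}\big)\,\chi'^{a\top}_{ij}. \tag{3}$$
Each $c_n$ is determined recursively from finitely many probes.

**Theorem 3.1.** Let $W$ be a trained layer for (1) satisfying (R). For all $k\ge0$ and $\rho\in[0,1)$,
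$$\limsup_{D\to\infty}\ \mathbb E\Big[1\wedge\Big|W^\top W'-\sum_{n\le k}\rho^nc_n\Big|^2\Big]\le C\rho^{k+1},$$
where $C$ depends only on $\alpha$, $\lambda$ and $\sup\ell$. Moreover, if the $c_n$ are computed with $(m',\chi')=(m,\chi)$, then $q-\sum_{n\le k}c_n$ is positive semidefinite up to $o_P(1)$.

The theorem needs neither a unique minimizer nor concentration of the order parameters. When $m$ and $\chi$ do concentrate, one run determines the whole curve $\rho\mapsto W^\top W'$.

For comparison, suppose that $m$ is invertible and the RS description holds. Then the $\chi_{ij}$ are the mean derivatives of the displacement $\mathrm{prox}-\omega$ of CDZ, and (3) at $\rho=1$ is formally their equation for $q$. Without replica symmetry, the equation still governs the part of the weights that survives retraining.

The proof, in Appendices A–C, has three steps.

1. Near-minimizers have subexponential metric entropy. Their scores are therefore insensitive to directions orthogonal to the weights.
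2. This gives a closed recursion for the overlap of $W$ with any equivariant polynomial of the data.
3. Solving the recursion identifies the entire low-degree part of $W$. The rest is destroyed by the perturbation.

## 4 Specialization or chaos

We now take the flipping spike model with loss (2) and $H\ge2$. The estimator is assumed to see only the sequences, so it depends on $\zeta_\mu$ only through $\theta_\mu$. Let $\Pi=I_H-\mathbf 1\mathbf 1^\top/H$, so that $W\Pi$ collects the deviations of the heads from their mean.

**Unspecialized heads.** We call the heads *unspecialized* if $\Pi m\simeq0$ and
$$\mathrm{av}_\mu\,f(\theta_\mu,X_\mu E)\;X_\mu W\Pi\simeq0\quad\text{for every bounded continuous }f. \tag{4}$$
CDZ use only the first requirement. The second says that the latent variables do not predict, on average, which head gives a training token a higher score.

**Theorem 4.1.** In this setting, for every $\alpha,\lambda>0$ and every trained layer, the following are equivalent.

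- (a) The heads are unspecialized.
- (b) For every $\rho\in[0,1)$, $(W\Pi)^\top W'\simeq0$.
- (c) For some $\rho\in(0,1)$, $(W\Pi)^\top(W'\Pi)\simeq0$.

Statement (b) does not depend on how the heads of either run are ordered. It is therefore not a consequence of the ambiguity in labelling them.

**Many valleys.** Let $\mathcal M_\delta=\{w:\mathcal L(w)\le\min\mathcal L+\delta N\}$.

**Corollary 4.2.** Suppose that the heads are unspecialized and that, for some $s>0$, $|W\Pi|^2\ge s$ with probability tending to one. Fix $k$ and $\delta>0$. With probability tending to one, $\mathcal M_\delta$ contains $W^1,\dots,W^k$ such that
$$|W^r\Pi|^2\ge s,\qquad |(W^r\Pi)^\top W^{r'}|\le\delta\quad(r\ne r').$$

**The PSB phase.** For $H=2$, $|W\Pi|^2$ is the parameter $q_\perp$ of CDZ. Their PSB solution has $q_\perp>0$, and its order parameters are invariant under exchanging the heads. So is the joint law that it predicts for the scores and latent variables, which therefore satisfies (4).

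Replica symmetry at zero temperature means that the near-minimizers form a single cluster, up to the order of the heads. If the minimizer has the predicted law, Corollary 4.2 excludes any bounded number of clusters. Thus the predicted law and replica symmetry cannot both hold in the PSB phase.

**The specialized phase.** For $H=2$, the specialized overlaps $m_{11}=m_{21}>0$ and $m_{12}=-m_{22}\neq0$ form an invertible matrix. Whenever $m$ has such a limit, up to the order of the heads, Theorem 3.1 gives the retraining overlap whether or not replica symmetry is broken.

## 5 Discussion and conclusion

In the flipping spike model, specialization has an operational meaning. Some difference between heads survives retraining exactly when the feature overlaps or a probe can see a difference. There is no intermediate regime of reproducible but statistically invisible differentiation.

The result has three limits.

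- We do not prove that distinct unspecialized heads occur at particular parameters. The evidence for this remains the calculation and simulations of CDZ.
- We do not know whether $\Pi m\simeq0$ alone implies (4).
- When $m\simeq0$, as predicted below the first threshold of their Gaussian feature model, (R) holds only if all probes vanish. We make no claim about that phase.

## A Geometry of near-minimizers

Since $\mathcal L(0)\le N\sup\ell$, the set $\mathcal M_1$ lies in a ball whose radius $R$ depends only on $\alpha,\lambda,\sup\ell$. We replace $W$ by $0$ when $|W|>R$. The stacked $NL\times D$ matrices $G$ and $X$ have operator norm at most $C\sqrt N$ with probability tending to one. On this event $\nabla\mathcal L$ is $CN$-Lipschitz, so
$$|\nabla\mathcal L(w)|\le C\sqrt\delta\,N\qquad\text{on }\mathcal M_\delta. \tag{5}$$
Let $\mathbb B_\tau$ be the ball of radius $\tau$ in $\mathbb R^{D\times H}$.

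### A.1 Subexponential entropy

**Lemma A.1.** For $\tau,\kappa>0$ there is $\delta>0$ such that, with probability at least $1-\kappa-o(1)$,
$$\mathrm{vol}(\mathcal M_\delta+\mathbb B_\tau)\le e^{\kappa N}\,\mathrm{vol}(\mathbb B_\tau).$$

*Proof.* Let $g(w)\in\mathbb R^{NL\times H}$ stack the score gradients of the losses. Let $\mathcal L_s$ be the objective with $G$ replaced by $\sqrt{1-s^2}\,G-s\tilde G$, where $\tilde G$ is an independent copy. For $|w|\le R$, Taylor's formula gives
$$\mathcal L_s(w)\le\mathcal L(w)-s\langle\tilde G,g(w)w^\top\rangle+Cs^2\big(N+\|G\|_{\rm op}^2+\|\tilde G\|_{\rm op}^2\big).$$
Minimize over $\mathcal M_\delta$, use $\mathbb E\min\mathcal L_s=\mathbb E\min\mathcal L$, and take $s=\sqrt\delta$. This yields
$$\mathbb E\sup_{w\in\mathcal M_\delta}\langle\tilde G,g(w)w^\top\rangle\le C\sqrt\delta\,N.$$
Sudakov's inequality says that a set of Gaussian width $\omega$ is covered by $\exp(C\omega^2/r^2)$ balls of radius $r$. So, with probability at least $1-\kappa$, the matrices $g(w)w^\top$ are covered by $\exp(C\sqrt\delta N/\kappa^2)$ balls of radius $\delta^{1/4}\sqrt N$.

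By (5),
$$ww^\top=-\frac{X^\top g(w)w^\top}{\lambda D}+O(\sqrt\delta).$$
Hence $ww^\top$ varies by $O(\delta^{1/4})$ on each piece of the cover. The Powers–Størmer inequality gives
$$\min_{O\in O(H)}|w-w_0O|^2\le\sqrt{2H}\,|ww^\top-w_0w_0^\top|.$$
Adding a finite net of $O(H)$, we cover $\mathcal M_\delta$ by $\exp(C\sqrt\delta N/\kappa^2+O(1))$ balls of radius $C\delta^{1/8}$. The volume ratio is at most this number times $(1+C\delta^{1/8}/\tau)^{DH}$. Take $\delta$ small. ∎

### A.2 A cavity lemma at zero temperature

A *leg* of a tensor is an index ranging over $[D]$. A tensor $T$ has *type* $(i,j)$ if it carries the indices of $\mathrm{He}_i(\zeta)\otimes\mathrm{He}_j(G)$, and possibly further free indices. It then has $j$ *slots*, each made of a token index and a leg. We use three contractions:

- $\mathrm{He}(\gamma_\mu)\cdot T$ contracts $T$ with $\mathrm{He}_i(\zeta_\mu)\otimes\mathrm{He}_j(G_\mu)$;
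- $w^\top T$ contracts one specified leg with $w$;
- $T[w_1,\dots,w_j]$ contracts the $j$ slot legs with $w_1,\dots,w_j$.

For $\psi:\mathbb R^{L\times H}\to\mathbb R$ and $B\subset[N]$, put
$$S(w;T)=\mathrm{av}_B\ \psi(G_\mu w)\ \mathrm{He}(\gamma_\mu)\cdot T.$$

**Lemma A.2.** Let $\psi$ be a coordinate function, or a bounded $C^1$ function with bounded gradient. Fix $i\ge0$, $j\ge1$, a slot, and $\varepsilon,\kappa,b>0$. There is $\eta>0$ with the following property. Let $B$ be deterministic with $|B|\ge\varepsilon N$. Take any fixed number of tensors $T$ of type $(i,j)$, with $|T|\le b$, that depend only on the samples outside $B$. With probability at least $1-\kappa-o(1)$, all of them satisfy
$$|W^\top T|\le\eta\ \Longrightarrow\ |S(W;T)|\le\kappa,$$
where $W^\top T$ is taken on the chosen slot.

*Proof.* First let $\psi$ be bounded. Condition on the samples outside $B$ and fix $T$. Write $n=|B|$, $\xi_\mu=\mathrm{He}(\gamma_\mu)\cdot T$ and $S(w)=S(w;T)$.

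*Step 1: a tilted Gibbs measure.* Let $\mathcal C=\{w:|w|\le R,\ |w^\top T|\le\eta\}$. For $\tau\le1$ and $w\in\mathcal C+\mathbb B_\tau$, define
$$\tilde{\mathcal L}(w)=\min\{\mathcal L(v):v\in\mathcal C,\ |v-w|\le\tau\},$$
$$\Phi(h)=\log\int_{\mathcal C+\mathbb B_\tau}e^{-\beta\tilde{\mathcal L}(w)+hn|S(w)|^2}\,dw.$$
Let $\langle\cdot\rangle$ be the corresponding Gibbs average. Convexity gives $\Phi(h)-\Phi(0)\le hn\langle|S|^2\rangle$.

*Step 2: integration by parts.* Let $U_\mu$ be the contraction of $T$ with $\mathrm{He}_i(\zeta_\mu)\otimes\mathrm{He}_{j-1}(G_\mu)$ that leaves the chosen slot open. The Hermite recursion reads
$$\xi_\mu=\sum_{a,c}(G_{\mu ac}-\partial_{\mu ac})U_{\mu,ac}.$$
Therefore
$$\mathbb E\langle|S|^2\rangle=\mathrm{av}_B\ \mathbb E\sum_{a,c}U_{\mu,ac}\cdot\partial_{\mu ac}\langle\psi(G_\mu w)S(w)\rangle. \tag{6}$$
Put $Y=\mathrm{av}_B(1+|U_\mu|)(1+|\xi_\mu|+|\nabla\xi_\mu|)$. Its moments are bounded, and $|S|\le CY$. Put also
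$$Y_r=\sup\{\mathrm{av}_B|w^\top U_\mu|:\ |w|\le R+1,\ |w^\top T|\le r\}.$$
View $U_\mu$ as a matrix with $D$ rows. Then $\mathbb E|w^\top U_\mu|^2\le C|w^\top T|^2$, and independence gives $\mathbb E|\mathrm{av}_BU_\mu U_\mu^\top-\mathbb EU_\mu U_\mu^\top|^2\le C/n$. Hence $\|Y_r\|_{L^2}\le Cr+o(1)$.

The derivative in (6) produces four terms. After averaging over $B$, they are bounded as follows.

| Derivative falls on | Bound |
|---|---|
| $S$ | $CY/n$ |
| $\psi$ | $CY\,Y_{\eta+b\tau}$ |
| $\beta\tilde{\mathcal L}$ in the Gibbs weight | $C\beta Y\,Y_\eta$ |
| the tilt in the Gibbs weight | $ChY^3$ |

For the third term, $\tilde{\mathcal L}(w)$ is Lipschitz in $G$. Wherever it is differentiable, its gradient in $G_\mu$ is $\nabla\ell(\zeta_\mu,X_\mu v)v^\top$, for one minimizer $v\in\mathcal C$ common to all $\mu$. We obtain
$$\mathbb E\langle|S|^2\rangle\le C\Delta+o(1),\qquad\Delta=h+\tau+(1+\beta)\eta,$$
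with $C$ independent of $h,\tau,\beta,\eta$.

*Step 3: concentration.* Resampling one sample of $B$ changes the exponent by at most $C\beta+Ch(|\xi_\mu|+|\hat\xi_\mu|)(Y+\hat Y)$, uniformly in $w$, where hats denote resampled values. By the Efron–Stein inequality, $\Phi(h)$ and $\Phi(0)$ have variance $O(n)$. So, with probability tending to one,
$$\Phi(h)-\Phi(0)\le Chn\Delta. \tag{7}$$
This holds simultaneously for any fixed number of tensors.

*Step 4: transfer to $W$.* Given $h$ and $\tau$, take $\delta$ from Lemma A.1 with tolerance $\min(h^2\varepsilon,\kappa)$. Choose $\beta$ so that $e^{-\beta\delta N}\mathrm{vol}(\mathbb B_{R+1})\le\mathrm{vol}(\mathbb B_\tau)$. On the event of that lemma, which does not depend on $T$,
$$\Phi(0)\le-\beta\min\mathcal L+\log\mathrm{vol}(\mathbb B_\tau)+h^2n+\log2.$$
If $W\in\mathcal C$, restricting the integral to $W+\mathbb B_\tau$ gives
$$\Phi(h)\ge-\beta\mathcal L(W)+\log\mathrm{vol}(\mathbb B_\tau)+hn\min_{W+\mathbb B_\tau}|S|^2.$$
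By (7), this minimum is at most $C\Delta+o_P(1)$. By Cauchy–Schwarz, $S$ varies by at most $C\tau/\sqrt\varepsilon$ on the ball, with probability tending to one. Choosing $h$, $\tau$, $\delta$, $\beta$ and $\eta$ in this order proves the claim.

Finally, truncate a coordinate function smoothly at level $K$. The error in $S(W)$ is at most $K^{-1/2}(\mathrm{av}_B\psi^2)^{3/4}(\mathrm{av}_B|\xi_\mu|^4)^{1/4}$. With probability tending to one this is at most $C_{\varepsilon,b}K^{-1/2}$, so the bounded case suffices. ∎

## B A recursion for polynomial overlaps

### B.1 Admissible polynomials

Consider a partition of the samples into boundedly many groups, each of size proportional to $N$. A tensor-valued polynomial $A(\gamma)$, with a fixed number of legs and possibly other indices of bounded range, is *admissible* if:

- its degree and $L^2$ norm are bounded;
- it is equivariant under orthogonal maps fixing $E$;
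- it is invariant under permutations within the groups of some such partition.

A *local family* $(u_\mu)$ consists of polynomials of bounded degree and $L^2$ norm that are permuted accordingly by these permutations.

Let $\mathbb E_\mu$ integrate out sample $\mu$, and put $\Delta_\mu=1-\mathbb E_\mu$ and $\delta_{\mu ac}=G_{\mu ac}-\partial_{\mu ac}$. We use standard facts about Hilbert-valued Gaussian polynomials of degree at most $k$ (see Janson, 1997). All their $L^p$ norms, $2\le p<\infty$, are comparable, and
$$\sum_\mu\mathbb E|\Delta_\mu A|^2\le k\,\mathbb E|A|^2,\qquad\mathbb E|\nabla A|^2\le k\,\mathbb E|A|^2,\qquad\mathbb E\Big|\sum\delta_{\mu ac}u_{\mu ac}\Big|^2\le(k+1)\,\mathbb E|u|^2. \tag{8}$$
By symmetry, an admissible $A$ has $\mathbb E|\Delta_\mu A|^2+\mathbb E|\nabla_\mu A|^2=O(1/N)$. Likewise $\mathbb E|\Delta_\nu u_\mu|^2=O(1/N)$ for a local family and $\nu\ne\mu$. It follows that
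$$\mathrm{av}_\mu u_\mu\simeq\mathrm{av}_\mu\mathbb E_\mu u_\mu, \tag{9}$$
because $\mathbb E[\Delta_\mu u_\mu\cdot\Delta_\nu u_\nu]=\mathbb E[\Delta_\nu\Delta_\mu u_\mu\cdot\Delta_\mu\Delta_\nu u_\nu]=O(1/N)$ for $\mu\neq\nu$.

### B.2 Lowering the degree

Choose coordinates in which $P$ projects onto the first $d=D-F$ axes. Let $A$ be admissible of degree at most $k$, with components $A_c$ along a distinguished leg. Define
$$\Xi_{\mu a}=\sum_{c\le d}\partial_{\mu ac}A_c.$$
This is a local family, since $\mathbb E|\Xi_{\mu a}|^2\le d\,\mathbb E|\nabla_\mu A|^2=O(1)$. Expand it in sample $\mu$:
$$\Xi_{\mu a}=\sum_{i,j}\mathrm{He}(\gamma_\mu)\cdot T^{\mu a}_{ij},$$
with symmetric coefficients that do not depend on $\gamma_\mu$. Then $T^a_{ij}=\mathrm{av}_\mu T^{\mu a}_{ij}$ is admissible of degree at most $k-1-i-j$, and is zero if this number is negative. Set
$$\bar T=\mathrm{av}_\mu\sum_a\mathbb E_\mu\nabla_{\mu a}\Xi_{\mu a}=\sum_a(T^a_{01})_a,$$
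where the last subscript is the token index of the slot.

**Lemma B.1.** For every random $w$ that is bounded in probability,
$$w^\top PA\simeq\alpha\Big(\mathrm{av}_\mu\sum_a(w^\top G_{\mu a})\,\Xi_{\mu a}-w^\top\bar T\Big).$$

*Proof.* For $b,c\le d$ let $\Omega_{bc}=e_be_c^\top-e_ce_b^\top$. Differentiating the equivariance relation gives
$$\sum_{\mu,a}(G_{\mu ac}\partial_{\mu ab}-G_{\mu ab}\partial_{\mu ac})A=\sum_s\Omega^{(s)}_{bc}A,$$
where $\Omega^{(s)}$ acts on leg $s$. We may replace each $G$ by $\delta$, because the second derivatives cancel. Take component $c$ on the distinguished leg $s=1$ and sum over $c\le d$:
$$(d-1)A_b=\sum_{\mu,a}\delta_{\mu ab}\Xi_{\mu a}-\sum_{\mu,a,c}\delta_{\mu ac}\partial_{\mu ab}A_c+\sum_{s\ge2}\sum_c(\Omega^{(s)}_{bc}A)_c.$$
The second sum, as a tensor with free index $b$, has $L^2$ norm $O(1)$ by (8). The third consists of partial traces and transpositions of $A$, so its contraction with $w$ has norm at most $C\sqrt d\,|w||A|$. Both vanish after division by $d-1$. Thus
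$$w^\top PA\simeq\alpha\,w^\top P\ \mathrm{av}_\mu\sum_a(G_{\mu a}-\nabla_{\mu a})\Xi_{\mu a}.$$
By (9), the gradient term can be replaced by $\bar T$. By (9) and Gaussian integration by parts, $\mathrm{av}_\mu\sum_aE^\top G_{\mu a}\Xi_{\mu a}\simeq E^\top\bar T$. So the projection $P$ on the right can be dropped. ∎

### B.3 The recursion

**Proposition B.2.** Under (R), every admissible $A$ satisfies
$$W^\top PA\simeq\alpha\sum_{a,i,j}\chi^a_{ij}\,T^a_{ij}[W,\dots,W], \tag{10}$$
$$(I-Q)W^\top A\simeq0. \tag{11}$$

*Proof.* Since $W^\top A=mE^\top A+W^\top PA$, (11) follows from (10) and (R). We induct on the degree. In degree zero $\Xi=0$, and Lemma B.1 gives (10).

*Step 1: reduction to a block.* Split each group into blocks $B$ of size between $\varepsilon N$ and $2\varepsilon N$. For $\mu\in B$, replace $T^{\mu a}_{ij}$ by its expectation $T$ over the samples of $B$. This costs $O(\sqrt\varepsilon)$ in $L^2$. The tensor $T$ is the same for all $\mu\in B$ and depends only on samples outside $B$. It is admissible for the refined partition and has lower degree than $A$, so it satisfies (11) on every leg.

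Write $S(T)=\mathrm{av}_B(W^\top G_{\mu a})\,\mathrm{He}(\gamma_\mu)\cdot T$. We claim that
$$S(T)\simeq\chi^a_{ij}T[W,\dots,W]+\mathbf 1_{(i,j)=(0,1)}W^\top T_a. \tag{12}$$
Insert (12) into Lemma B.1 and average over the blocks. The last term cancels $W^\top\bar T$. By Cauchy–Schwarz we get (10) up to $O_P(\sqrt\varepsilon)+o_P(1)$, and we let $\varepsilon\to0$.

*Step 2: reduction to finite dimension.* We may restrict to $|T|\le b$ with $b$ large. Let $T_{(l)}$ be the flattening of $T$ whose rows are indexed by the leg of slot $l$. Put $\Gamma=\sum_lT_{(l)}T_{(l)}^\top$, and let $V$ be spanned by its eigenvectors with eigenvalue above $\eta^2$. Then $\dim V\le jb^2/\eta^2$, and $V$ depends only on samples outside $B$.

Let $T^V$ be $T$ with all slot legs projected onto $V$. By telescoping, $T-T^V$ is a sum of $j$ tensors, each having a flattening of operator norm at most $\eta$. For small $\eta$, Lemma A.2 makes $S(T-T^V)$ arbitrarily small, with probability arbitrarily close to one. The right side of (12) changes by $O_P(\eta)$. So it suffices to prove (12) for $T^V$ with $\eta$ fixed.

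*Step 3: moving the legs to the planted directions.* By (11) for $T$, we have $(I-Q)W^\top\Gamma^{1/2}\simeq0$. Hence, for each vector $v$ of an orthonormal basis of $V$, the vector
$$\hat v=v-Em^+W^\top v$$
satisfies $W^\top\hat v=(I-Q)W^\top v\simeq0$. It is bounded in probability and lies in $V^+=V+\mathrm{col}(E)$.

The space $V^+$ has bounded dimension and does not depend on the block. So the empirical tensor defining $S$, restricted to slot legs in $V^+$, is bounded in probability. Apply Lemma A.2 to product tensors with one leg in a finite net of a ball of $V^+$ and the other legs in a basis of $V^+$. The threshold in that lemma does not depend on the size of the net. It follows that the restricted empirical tensor tends to zero when any slot leg is contracted with $\hat v$. Replacing the legs one at a time gives
$$S(T^V)\simeq S\big((Em^+W^\top)^{\otimes j}T^V\big).$$

*Step 4: identifying the probes.* The right side involves only $\mathrm{av}_Bz_\mu$, where
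$$z_\mu=(W^\top G_{\mu a})\big(\mathrm{He}_i(\zeta_\mu)\otimes\mathrm{He}_j(G_\mu E)\big)^\top.$$
The $z_\mu$ are exchangeable, and $\mathrm{av}_\mu|z_\mu|^{3/2}=O_P(1)$ by Hölder's inequality. Truncation and sampling without replacement give $\mathrm{av}_Bz_\mu\simeq\mathrm{av}_\mu z_\mu$. Since $W^\top G_{\mu a}=W^\top PG_{\mu a}+mE^\top G_{\mu a}$, the law of large numbers gives
$$\mathrm{av}_\mu z_\mu\simeq p^a_{ij}+\mathbf 1_{(i,j)=(0,1)}\,e_a^\top\otimes m.$$
The first term yields $\chi^a_{ij}T^V[W,\dots,W]$. The second yields $QW^\top T^V_a\simeq W^\top T^V_a$. This proves (12). For $j=0$, only this last step is needed. ∎

## C Proof of Theorem 3.1

### C.1 Polynomials that solve the recursion

First treat $m$ and the symmetric arrays $\chi^a_{ij}$ as deterministic parameters. Define $t_0=Em^\top$ and, recursively,
$$\varphi^n_{\mu a}=\sum_{i+j+n_1+\dots+n_j=n}\frac{\chi^a_{ij}}{i!\,j!}\,\big(\mathrm{He}_i(\zeta_\mu)\otimes\mathrm{He}_j(G_\mu)\big)[\mathbb E_\mu t_{n_1},\dots,\mathbb E_\mu t_{n_j}],$$
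$$t_{n+1}=\frac1D\sum_{\mu,a}P\,(G_{\mu a}-\nabla_{\mu a})\,(\varphi^n_{\mu a})^\top.$$
By induction and (8), $\varphi^n$ is a local family and $t_n$ is admissible of degree at most $n$. Define $t'_n$ and $\varphi'^n$ from $(\gamma',m',\chi')$. In this appendix we allow $\rho=1$, and $\mathbb E_\mu$ integrates both copies of sample $\mu$.

Uniformly in $\mu$,
$$t_{n+1}'^\top G_{\mu a}=(\mathbb E_\mu t'_{n+1})^\top G_{\mu a}+\rho\,\varphi'^n_{\mu a}+o_{L^2}(1). \tag{13}$$
To see this, split $\Delta_\mu t'_{n+1}$ according to the sample $\nu$ in the defining sum.

- The term $\nu=\mu$ contributes $\rho\varphi'^n_{\mu a}+O_{L^2}(D^{-1/2})$, since $G_\mu PG_\mu'^\top/D=\rho I+O_{L^4}(D^{-1/2})$.
- The terms $\nu\ne\mu$ contribute the divergence of the field $D^{-1}PG_{\mu a}\otimes\Delta_\mu\varphi'^n_\nu$. Its squared $L^2$ norm, summed over $\nu$, is $O(D^{-2}\cdot D\cdot N\cdot N^{-1})=O(1/D)$. So (8) applies.

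Apply Lemma B.1 with $w=t_{n+1}$, then (13) with $\rho=1$, and then (9). The term containing $\mathbb E_\mu t_{n+1}$ cancels $t_{n+1}^\top\bar T$ by integration by parts. Hermite orthogonality and $\mathbb E_\mu t_n=t_n+o_{L^2}(1)$ leave
$$t_{n+1}^\top A\simeq\alpha\sum_a\ \sum_{i+j+n_1+\dots+n_j=n}\chi^a_{ij}\,T^a_{ij}[t_{n_1},\dots,t_{n_j}]. \tag{14}$$

Starting from the definition of $t_{n+1}$, the same cancellation gives
$$t_{n+1}^\top t'_{n'+1}\simeq\alpha\rho\ \mathrm{av}_\mu\sum_a\mathbb E_\mu\big[\varphi^n_{\mu a}(\varphi'^{n'}_{\mu a})^\top\big].$$
The covariance of $\mathrm{He}_j(G_\mu)$ and $\mathrm{He}_j(G'_\mu)$ is $\rho^jj!$ times the symmetrizer, and likewise for $\zeta_\mu$. Different orders are orthogonal. Comparing with (3), induction gives
$$t_n^\top t'_{n'}\simeq\mathbf 1_{n=n'}\,\rho^nc_n. \tag{15}$$
The cases $n=0$ or $n'=0$ follow from $PE=0$.

Both sides of (14) and (15) are polynomials of bounded degree in finitely many parameters. By interpolation, the convergence is uniform on bounded parameter sets. We may therefore substitute the random values of $m,\chi,m',\chi'$, and we do so from now on.

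### C.2 The low-degree part of the minimizer

Let $A$ be admissible of degree at most $k$. Contracting any $j$ of its legs, we have
$$A[t_{n_1},\dots,t_{n_j}]\simeq0\qquad\text{if }n_1+\dots+n_j>k. \tag{16}$$
Indeed, apply (14) to a leg with $n_l\ge1$. In each resulting term, the degree bound and the sum of the indices drop by the same positive amount. Induction ends at a tensor of negative degree, which is zero.

Next,
$$W^\top A\simeq\sum_{n\le k}t_n^\top A. \tag{17}$$
The components along $E$ agree exactly. For the rest, use (10) and replace each $W$ on its right side by $\sum_{n\le k-1}t_n$, by induction on $k$. By (16), only terms with $i+j+n_1+\dots+n_j\le k-1$ remain. By (14), their sum is $\sum_{n=1}^kt_n^\top A$.

Put $t=\sum_{n\le k}t_n$ and $Y=W-t$. The matrix $t$ is a finite combination of admissible polynomials of degree at most $k$, with coefficients bounded in probability. So (17) gives $Y^\top t\simeq0$, and
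$$q\simeq t^\top t+Y^\top Y.$$
With (15) at $\rho=1$, this proves the second assertion of the theorem. It also shows that $|t|,|Y|\le R+o_P(1)$. We may thus replace each of them by zero when its norm exceeds $2R$.

### C.3 The remainder is chaotic

Let $M=\mathbb E[YY^\top\mid\gamma]$, and let $M_n$ be its Hermite component of degree $n$. Each $M_n$ is admissible. By (17) and uniform integrability,
$$\mathbb E|M_n|^2=\mathbb E\,\mathrm{tr}(Y^\top M_nY)\to0\qquad(n\le k).$$
Let $J'$ be any matrix computed from the second run with $|J'|\le2R$. Let $\hat M_n$ be the Hermite components of $\mathbb E[JJ^\top\mid\gamma]$, where $J$ is its counterpart in the first run. The runs are conditionally independent given the data, so
$$\mathbb E|Y^\top J'|^2=\sum_n\rho^n\,\mathbb E\,\mathrm{tr}(M_n\hat M_n)\le(2R)^4\rho^{k+1}+o(1). \tag{18}$$
Apply this bound, and its version with the runs exchanged, to
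$$W^\top W'-t^\top t'\simeq Y^\top W'+t^\top Y'.$$
By (15), $t^\top t'\simeq\sum_{n\le k}\rho^nc_n$. This proves the theorem. ∎

## D Proofs for the flipping spike model

### D.1 The feature overlap is bounded below

We first show that $1/|m|$ is bounded in probability. Let $\sigma_h=\mathrm{softmax}(Z_{:h})$ and $r=e_1-H^{-1}\sum_h\sigma_h$. Since $r_1>0>r_a$ for $a\ne1$,
$$-\frac{\partial\ell}{\partial Z_{11}}=\frac{(\sigma_1)_1}{H}\sum_{a\ne1}(\sigma_1)_a\,(r_1-r_a)>0.$$
With probability tending to one, at least half of the samples have $|X_\mu W|\le C$. The sample average of this expression is then at least a constant $b_0>0$.

By (5), the derivative of $\mathcal L$ in the first head along $E_{:1}$ is $o_P(N)$. That is,
$$\frac{\lambda}{\alpha}m_{11}+\mathrm{av}_\mu\sum_a\big(\sqrt{\nu_1}\,\mathbf 1_{a=1}+G_{\mu a}^\top E_{:1}\big)\frac{\partial\ell}{\partial Z_{a1}}(X_\mu W)\simeq0.$$
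Suppose $|m|\le\eta$. In the terms containing $G_{\mu a}^\top E_{:1}$, replacing $X_\mu W$ by $G_\mu W$ costs $O(\eta)$. Apply Lemma A.2 with $B=[N]$, $T=e_a\otimes E_{:1}$ and $\psi=\partial\ell/\partial Z_{a1}$. Outside an event of probability $L\kappa+o(1)$, the left side is at most $C\eta+L\kappa-b_0\sqrt{\nu_1}$. This is negative for small $\kappa$ and $\eta$. Hence $\mathbb P(|m|\le\eta)\le L\kappa+o(1)$.

### D.2 Proof of Theorem 4.1

We have $X_\mu W\Pi=X_\mu Em^\top\Pi+G_\mu PW\Pi$. So, when $\Pi m\simeq0$, (4) is equivalent to
$$\mathrm{av}_\mu\,f(\theta_\mu,X_\mu E)\;G_\mu PW\Pi\simeq0. \tag{19}$$
By Cauchy–Schwarz and the law of large numbers, such relations are preserved under $L^2$ limits of the test function.

**(a) implies (b).** By density, (19) holds for all square-integrable $f$. This includes the entries of $\mathbb E[\mathrm{He}_i(\zeta)\mid\theta]\otimes\mathrm{He}_j(GE)$.

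Given $(\theta,G,W)$, the $\zeta_\mu$ are independent. Replacing the conditional mean by $\mathrm{He}_i(\zeta_\mu)$ therefore adds a centered term. Its conditional variance is $O_P(N^{-1}\max_\mu|\mathrm{He}_j(G_\mu E)|^2)=o_P(1)$. So $\Pi p^a_{ij}\simeq0$ for all $a,i,j$.

Put $\bar m=m^\top\mathbf 1/H$ and $m^+=\bar m\mathbf 1^\top/(H|\bar m|^2)$, with $m^+=0$ if $\bar m=0$. By D.1 and $\Pi m\simeq0$, $m^+$ is bounded in probability and $mm^+\simeq I-\Pi$. Thus (R) holds.

Every term of $c_n$ has left factor $m$ or $\chi^a_{ij}$, so $\Pi c_n\simeq0$. Theorem 3.1 with $k\to\infty$ gives $\Pi W^\top W'\simeq0$.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Let $M=\mathbb E[W\Pi W^\top\mid\gamma]$. As in (18),
$$\mathbb E|\Pi W^\top W'\Pi|^2=\sum_n\rho^n\,\mathbb E|M_n|^2.$$
The left side tends to zero and $\rho>0$, so each $M_n$ tends to zero in $L^2$. For every admissible vector $A$, the matrix $AA^\top$ has bounded degree and norm. Hence
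$$\mathbb E|\Pi W^\top A|^2=\mathbb E\,\mathrm{tr}(MAA^\top)\to0.$$
Taking the columns of $E$ gives $\Pi m\simeq0$. Next take $A=\mathrm{av}_\mu PG_{\mu a}\,f(\zeta_\mu,G_\mu E)$ with $f$ a polynomial. It is admissible, since $\mathbb E|A|^2=(d/N)\,\mathbb Ef^2$. Polynomials are dense in Gaussian $L^2$, so (19) follows. ∎

### D.3 Proof of Corollary 4.2

Take $k$ conditionally independent $\rho$-perturbations of $\gamma$. Let $\mathcal L^r$ be their objectives and $W^r$ the layers trained on them. Each $W^r$ has the law of $W$, so $|W^r\Pi|^2\ge s$ with probability tending to one. Any two of these datasets have correlation $\rho^2<1$. Theorem 4.1 therefore gives $(W^r\Pi)^\top W^{r'}\simeq0$ for $r\ne r'$.

A fraction $\pi^{-1}\arccos\rho+o_P(1)$ of the latent signs flip. With probability tending to one, the noise matrix changes by at most $C\sqrt{(1-\rho)N}$ in operator norm. Since $\ell$ is bounded and Lipschitz,
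$$\sup_{|w|\le R}|\mathcal L^r(w)-\mathcal L(w)|\le C\sqrt{1-\rho}\,N$$
with probability tending to one. Choose $\rho$ so that the right side is at most $\delta N/3$. Then every $W^r$ lies in $\mathcal M_\delta$ with probability tending to one. ∎
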